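\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\CW}{C_{\mathrm W}}
\newcommand{\bs}[1]{\mathbf{#1}}

\title{The Largest Secrecy Gain from an Independent-Noise Relay Link Is Its Wyner Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relay that is too ``weak'' to decode can still listen. We ask how much listening can add to the secrecy capacity of a relay-eavesdropper channel, compared with a deaf helper. We assume finite alphabets, and a relay observation that is independent of the other outputs given the inputs. The supremum of the gain, over all such channels with a given link to the relay, is then exactly Wyner's common information across the link, maximized over independent inputs. Without an eavesdropper the gain is at most the link's capacity. With one, and with growing alphabets, a link of arbitrarily small capacity can lift an arbitrarily small secrecy capacity to an arbitrarily large one. For a class of fixed degraded channels, an orthogonal binary symmetric link of small capacity $\delta$ adds order $\sqrt\delta$. We also find the secrecy capacity of a Gaussian channel with a weak orthogonal link, in which the eavesdropper taps the only receive antenna that hears the relay.
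\end{abstract}

\section{Introduction}

Lai and El Gamal \cite{LE} showed that a relay can improve secrecy without hearing anything. In their noise forwarding (NF), it sends random codewords that hurt the eavesdropper (Eve) more than the receiver (Bob). Tang et al.\ \cite{TLSP} improved the rate of such a deaf helper. A relay that hears the transmitter (Alice) poorly can also compress-forward, as in \cite[Theorem 4]{LE} and the noisy network coding scheme of \cite{XDDL}. Iyer \cite{Iyer} proposed to let the relay's observation determine its jamming, in place of NF. He suggested that secrecy might benefit, because Alice then has more influence over what the relay sends.

We ask how much that influence can be worth. Suppose the relay's noise is independent of Bob's and Eve's. The natural guess is then the capacity of the link into the relay. This ceiling holds without an eavesdropper, it holds for noiseless links, and the compress-forward rates of \cite{LE,XDDL,Iyer} all respect it (Remarks~\ref{rem:pipe} and \ref{rem:old}).

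The guess is wrong. For finite alphabets, the least ceiling valid for all channels with a given link is the link's Wyner common information (Theorem~\ref{thm:main}). \textit{A noisy link gives Alice and the relay signals that are correlated and yet have large joint entropy. To get the same correlation from a public codebook, they must give up entropy that would have confused Eve.} The channels that attain the ceiling are built for the purpose. Theorems~\ref{thm:sqrt} and \ref{thm:gauss} show that the effect also occurs in a binary adder channel and in a Gaussian channel, each with an orthogonal link.

In related work, Wyner's common information \cite{Wyner} is known as the cost of simulating a channel without common randomness \cite{Cuff,BDHSW}, and as a secret key cost of correlation \cite{Winter}. These results motivate our outer bound. Measuring a channel by the most it can add in any context is the idea behind the potential capacities of \cite{WY}, which are bounded there by entanglement of formation. Gains of infinite slope are known for a cooperation facilitator that hears all encoders of a multiple access channel \cite{NEL}. Here a noiseless link gives no such gain.

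Without secrecy, an independent point-to-point link can be replaced by a bit pipe of equal capacity \cite{KEM}. A version for networks of point-to-point wiretap channels appears in \cite{DYHEK}. Our results show that it does not extend to the relay-eavesdropper channel, even for an untapped link. Finally, \cite{ASCP} states that partial decode-forward is optimal for discrete channels with orthogonal components when Eve overhears only one component. By Remark~\ref{rem:pipe}, this cannot hold in our model, where the encoders share no randomness.

\section{Model: Relay-Eavesdropper Channel with a Given Link}

Logarithms are natural and boldface denotes sequences. Alphabets are finite except in Theorem~\ref{thm:gauss}. Alice and the relay send $X_1$ and $X_2$. The relay, Bob and Eve receive $Y_2$, $Y_3$ and $Z$. A memoryless channel \emph{has link} $T$ if
\begin{equation}\label{eq:model}
P(y_2,y_3,z|x_1,x_2)=T(y_2|a,b)\,M(y_3,z|x_1,x_2),
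\end{equation}
where $a$ is a fixed function of $x_1$ and $b$ is a fixed function of $x_2$. We call $M$ the \emph{main channel}. It is \emph{degraded} if $(X_1,X_2)-Y_3-Z$ is a Markov chain. The link is \emph{orthogonal} if $T$ does not depend on $b$, and $a$ is a separate component of Alice's input on which $M$ does not depend. In that case we write her input as $(A,X_1)$.

A code of length $n$ and rate $R$ has a message $W$ uniform on $\lceil e^{nR}\rceil$ values, a stochastic encoder $P(\bs x_1|w)$, stochastic relay maps $P(x_{2i}|x_2^{i-1},y_2^{i-1})$, and a decoder acting on $\bs Y_3$. The nodes share no randomness. A rate is achievable if the error probability and $I(W;\bs Z)/n$ can be made to vanish. The secrecy capacity $C_s$ is the supremum of achievable rates. The \emph{deaf} secrecy capacity $C_d$ is defined in the same way, with relay maps that ignore $y_2^{i-1}$.

Wyner's common information is
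\[
\CW(F;G)=\min_{U:\;F-U-G}I(F,G;U),
\]
and the minimum is attained by a finite $U$ \cite{Wyner}. For a link $T$, define
\[
C(T)=\max_{P_AP_B}I(A;Y_2|B),\qquad K(T)=\sup_{P_AP_B}\CW\big(A;(B,Y_2)\big).
\]
Here $C(T)$ is the capacity of the link, and $K(T)\ge C(T)$.

We use two standard facts. First, repeating a relay strategy of length $n$ independently creates a memoryless wiretap channel whose letters are blocks. By \cite{CK}, for any $V$ that Alice generates jointly with her input, the rate
\begin{equation}\label{eq:ck}
\tfrac1n\big[I(V;\bs Y_3)-I(V;\bs Z)\big]
\end{equation}
is achievable. If the strategy is deaf, this rate is at most $C_d$.

Second, the outputs of $M$ are not fed back. So given $(W,\bs X_1,\bs X_2,\bs Y_2)$, the pair $(\bs Y_3,\bs Z)$ has law $M^n(\cdot|\bs X_1,\bs X_2)$. Write $\Lambda(P)=I(X_1,X_2;Y_3|Z)$ for an input law $P$. Secrecy and Fano's inequality give
\begin{equation}\label{eq:sato}
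nR-o(n)\le I(W;\bs Y_3|\bs Z)\le I(\bs X_1,\bs X_2;\bs Y_3|\bs Z)\le\sum_{i=1}^n\Lambda(P_{X_{1i}X_{2i}}).
\end{equation}
For a deaf relay, every $P_{X_{1i}X_{2i}}$ is a product law.

\section{Outer and Inner Bounds}

Our main result identifies the largest possible gain, although no single-letter formula is known for either $C_s$ or $C_d$.

\begin{theorem}\label{thm:main}
Let $T$ be a link with finite alphabets.
\begin{enumerate}
\item[(a)] Every channel with link $T$ satisfies $C_s\le C_d+K(T)$.
\item[(b)] For every $\eta>0$ there is a channel with link $T$ and a degraded main channel such that
\[
C_d\le\eta\qquad\text{and}\qquad C_s\ge K(T)-\eta .
\]
If $T$ has no relay input $b$, the link is orthogonal and a deterministic relay suffices.
\end{enumerate}
Hence the supremum of $C_s-C_d$ over all channels with link $T$ equals $K(T)$.
\end{theorem}

\begin{corollary}\label{cor:big}
For every $\eta>0$ there is a channel with an orthogonal link $T$ such that $C(T)\le\eta$, $C_d\le\eta$ and $C_s\ge1/\eta$.
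\end{corollary}

\begin{remark}\label{rem:pipe}
Without Eve, the cut-set bound \cite{EK} and $I(X_1;Y_2,Y_3|X_2)\le I(X_1;Y_3|X_2)+C(T)$ limit the gain to $C(T)$.

With Eve, replace the link by a secret noiseless message of $nR_0$ nats, delivered to the relay in advance. Taking $U$ to be that message in \eqref{eq:conv} below limits the gain to $R_0$. The bound $C_d+C(T)$ follows for any scheme in which the relay uses an orthogonal link only to decode messages of total rate at most $C(T)$. Indeed, replacing its estimates by the true messages changes the error probability and the leakage per symbol by $o(1)$. So partial decode-forward achieves at most $2\eta$ in Corollary~\ref{cor:big}.
\end{remark}

\begin{remark}\label{rem:old}
Under \eqref{eq:model}, the rates stated in \cite[Theorem 1]{Iyer}, \cite[Theorem 4]{LE} and \cite[Theorem 1]{XDDL} are also at most $C_d+C(T)$. For independent inputs, $r\ge0$ and an output $O$, put
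\[
\psi_r(O)=\max\big\{I(X_1;O),\ \min\{I(X_1;O|X_2),\,I(X_1,X_2;O)-r\}\big\}.
\]
By \cite{TLSP}, $C_d\ge\psi_r(Y_3)-\psi_r(Z)$. Let $\hat Y_2$ be the compression variable and $w=I(\hat Y_2;X_1,Y_3|X_2)$. Each of the three theorems credits Bob with at most $\psi_r(Y_3)+w$ and subtracts at least $\psi_r(Z)$. Here $r$ is the relay codebook rate in \cite{Iyer,XDDL} and the noise rate in \cite{LE}. Under \eqref{eq:model}, $w=I(\hat Y_2;X_1|X_2)\le C(T)$.
\end{remark}

To pass this ceiling on a given channel, we let the relay transmit its compression sequence itself, in place of a codeword for its index.

\begin{theorem}\label{thm:inner}
Let the link be orthogonal. Fix a law $P(a,x_1)T(y_2|a)P(x_2|y_2)M(y_3,z|x_1,x_2)$ and a rate $R_2>I(X_2;Y_2)$. Define
\[
\ell(O)=\min\{R_2,I(X_2;O)\},\qquad \Psi(O)=I(X_1;O|X_2)+\ell(O)-\ell(X_1,O).
\]
Then $\Psi(Y_3)-\Psi(Z)$ is achievable. If $X_2$ is independent of $Y_2$, it is achievable with a deaf relay.
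\end{theorem}

In the independent case $\Psi=\psi_{R_2}$, and we recover \cite{TLSP}.

\begin{theorem}\label{thm:sqrt}
Let $M$ be degraded. Suppose that $P^*=P_{X_1}P_{X_2}$ has full support, maximizes $\Lambda$ among product laws, and satisfies $I(X_2;Y_3)<I(X_2;Z|X_1)$. Then $C_d=\Lambda(P^*)$, and there are two cases.

\noindent\fbox{Case 1}: $P^*$ maximizes $\Lambda$ among all joint laws. Then $C_s=C_d$ for every orthogonal link.

\noindent\fbox{Case 2}: It does not. Then there is $\kappa>0$ such that an orthogonal binary symmetric link of capacity $\delta\to0$ gives
\[
\kappa\sqrt\delta\le C_s-C_d\le(1+o(1))\sqrt{2\delta}.
\]
\end{theorem}

For example, let $Y_3=X_1+X_2\in\{0,1,2\}$ with binary inputs, and let $Z$ be $Y_3$ erased with probability $\beta\in(0,\frac12)$. Then $\Lambda=\beta H(Y_3)$. Among product laws, uniform inputs maximize $H(Y_3)$ at $\frac32\ln2$, and they give $I(X_2;Y_3)=\frac12\ln2<(1-\beta)\ln2=I(X_2;Z|X_1)$. Joint laws reach $H(Y_3)=\ln3$, so Case 2 applies.

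Our last result concerns the Gaussian channel
\begin{equation}\label{eq:gauss}
Y_2=A+N_2,\qquad Y'=\alpha X_1+N_3,\qquad Z=X_1+X_2+N_4,\qquad Y_3=(Y',Z).
\end{equation}
The noises are independent standard normal variables and $\alpha>0$. The inputs $A,X_1,X_2$ have expected average powers at most $S,P_1,P_2$, with $P_1,P_2>0$. Thus Bob has two antennas, and Eve taps the one that hears the relay.

\begin{theorem}\label{thm:gauss}
For the channel \eqref{eq:gauss}, let $\rho=\sqrt{S/(1+S)}$, $\sigma=\sqrt{P_1P_2}$, and
\[
\xi(\rho)=\frac{P_1\big(1+P_2(1-\rho^2)\big)}{1+P_1+P_2-2\rho\sigma},\qquad
c=\frac{\alpha(P_1-\rho\sigma)}{1+P_1+P_2-2\rho\sigma}.
\]
Then $C_d=\frac12\ln(1+\alpha^2\xi(0))$. If
\begin{equation}\label{eq:weak}
\rho(1+c^2)\le(1-\rho^2)\,c(\alpha-c)\,\sigma,
\end{equation}
which holds for all sufficiently small $S$, then $C_s=\frac12\ln(1+\alpha^2\xi(\rho))$. In particular, as $S\to0$,
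\[
C_s-C_d=\frac{\alpha^2\xi(0)}{1+\alpha^2\xi(0)}\cdot\frac{\sigma}{1+P_1+P_2}\,\sqrt S+O(S).
\]
\end{theorem}

For $P_1=P_2=10$, $\alpha=2$ and $S=0.01$, condition \eqref{eq:weak} holds. The link has capacity about $0.005$ nat and adds about $0.043$ nat of secrecy capacity.

\section{Achievability Schemes}

\subsection{Channel and scheme for Theorem~\ref{thm:main}(b)}\label{sec:constr}

Let $\gamma=\eta/4$. Choose $P_AP_B$ so that $F=A$ and $G=(B,Y_2)$ satisfy $\CW(F;G)\ge K(T)-\gamma$. Let $\pi$ be their joint law on $\mathcal F\times\mathcal G$, and put
\[
\Gamma=H(F,G)-\CW(F;G)=\max_{F-U-G}H(F,G|U).
\]
The choice $U=F$ shows that $\Gamma\ge H(G|F)$.

Let $\theta\in(0,1)$ be the constant of Lemma~\ref{lem:rect} below, and let $k$ be large. Let $\mathcal E\subseteq\mathcal F^k\times\mathcal G^k$ consist of the pairs whose joint type is within $\ell_1$ distance $\theta$ of $\pi$. Put $L=\lceil e^{k(\Gamma+2\gamma)}\rceil$.

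\noindent\textit{Main Channel:} In a single channel use, Alice's input is $(a,\bs f)$ with $\bs f\in\mathcal F^k$. The relay's input is $(b,\bs g)$ with $\bs g\in\mathcal G^k\cup\{\mathrm{idle}\}$. The outputs are
\[
Y_3=\begin{cases}(\bs f,\bs g)&\text{if }(\bs f,\bs g)\in\mathcal E,\\ \bot&\text{otherwise,}\end{cases}
\qquad Z=\big(\Phi,\Phi(Y_3)\big).
\]
Here $\Phi$ is a uniformly random map from $\mathcal E$ to $\{1,\dots,L\}$, extended by $\Phi(\bot)=\bot$. The channel draws it afresh at each use. This main channel is finite and degraded.

\noindent\textit{Transmitter Encoding:} Time is divided into frames of $k+1$ uses. Given $\bs F\in\mathcal F^k$, Alice sends its letters over the link in the first $k$ uses. In the last use she sends $\bs F$ to the main channel.

\noindent\textit{Relay Encoding:} In the first $k$ uses, the relay idles on the main channel and sends i.i.d.\ letters $B_i$ to the link. In the last use it sends $\bs G=(B_i,Y_{2i})_{i\le k}$ to the main channel. If the link has no input $b$, the relay simply repeats what it heard.

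\noindent\textit{Decoding at Bob:} Each frame is one use of a wiretap channel with input $\bs F$. Alice and Bob use a wiretap code across frames, with $V=\bs F\sim P_A^k$ in \eqref{eq:ck}.

\subsection{Scheme for Theorem~\ref{thm:inner}}\label{sec:hybrid}

The scheme is a form of hybrid coding \cite{MLK} with a likelihood encoder \cite{SCP}.

\noindent\textit{Codebook Generation:} Draw $\lceil e^{nR_2}\rceil$ codewords $\bs x_2(j)$ independently from $P_{X_2}^n$.

\noindent\textit{Transmitter Encoding:} Given the sequence $\bs X_1$ for a block, Alice generates $\bs A$ letter by letter from $P_{A|X_1}$. She sends $\bs A$ over the link one block ahead of $\bs X_1$. Since the link is orthogonal, this costs one extra block in total.

\noindent\textit{Relay Encoding:} On receiving $\bs y_2$, the relay picks $J=j$ with probability proportional to $\prod_iP_{Y_2|X_2}(y_{2i}|x_{2i}(j))$, or arbitrarily if all these products vanish. It sends $\bs x_2(J)$ in the next block. If $X_2$ is independent of $Y_2$, then $J$ is uniform and the relay is deaf.

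\noindent\textit{Decoding at Bob:} A wiretap code is used across blocks, with $V=\bs X_1\sim P_{X_1}^n$ in \eqref{eq:ck}.

\subsection{Scheme for Theorem~\ref{thm:gauss}}

We use amplify-and-forward, which was first applied to the relay-eavesdropper channel in \cite{LE}. Alice sends $A_{i-1}=\sqrt{S/P_1}\,X_{1i}$, and the relay sends $X_{2i}=-\sqrt{P_2/(1+S)}\,Y_{2,i-1}$. All three power constraints hold if the one on $X_1$ does. Eve sees $(1-\rho\sqrt{P_2/P_1})X_1$ in white Gaussian noise of variance $1+P_2(1-\rho^2)$.

This is a degraded Gaussian wiretap channel. By \cite{LH}, it supports the rate $I(X_1;Y'|Z)$ with $X_1\sim\mathcal N(0,P_1)$. Since $\operatorname{Var}(X_1|Z)=\xi(\rho)$, the rate is $\frac12\ln(1+\alpha^2\xi(\rho))$. A deaf relay that sends Gaussian noise achieves the same expression with $\rho=0$.

\section{Equivocation Calculations}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

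Let $D_i=(X_2^i,Y_2^i)$ be the relay's view after $i$ uses. However the relay adapts its inputs, each use of the link adds at most $K(T)$ to the common information.

\begin{lemma}\label{lem:acc}
Every code satisfies $\CW(\bs X_1;D_n)\le nK(T)$.
\end{lemma}

\begin{proof}
Let $U$ attain $\CW(\bs X_1;D_{i-1})$, and generate it from $(\bs X_1,D_{i-1})$ alone. Given $U=u$, the sequence $\bs X_1$ is independent of $(D_{i-1},X_{2i})$. So the conditional law of $(\bs X_1,D_i)$ is
\[
P(\bs x_1|a_i,u)\ \Big[P(a_i|u)P(b_i|u)T(y_{2i}|a_i,b_i)\Big]\ P(d_{i-1},x_{2i}|b_i,u).
\]
The bracket describes one use of $T$ with independent inputs. For each $u$, let $U'$ attain the common information between $A_i$ and $(B_i,Y_{2i})$ under the bracket. Generate it from $(U,A_i,B_i,Y_{2i})$ alone.

Conditioning on $U'=u'$ changes only the bracket, which becomes $P(a_i|u,u')P(b_i,y_{2i}|u,u')$. Hence $\bs X_1-(U,U')-D_i$ is a Markov chain, and
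\begin{align*}
\CW(\bs X_1;D_i)&\le I(\bs X_1,D_i;U,U')\\
&=I(\bs X_1,D_{i-1};U)+I(A_i,B_i,Y_{2i};U'|U)\\
&\le\CW(\bs X_1;D_{i-1})+K(T).
\end{align*}
The lemma follows by induction.
\end{proof}

Now let $U$ attain $\CW(\bs X_1;D_n)$, and generate it from $(\bs X_1,D_n)$ alone. Since $W-\bs X_1-D_n$ is a Markov chain, $(W,\bs X_1)$ is independent of $\bs X_2$ given $U=u$. The outputs are still produced by $M^n$. A deaf relay can therefore reproduce this conditional law, and \eqref{eq:ck} gives
\[
I(W;\bs Y_3|U=u)-I(W;\bs Z|U=u)\le nC_d .
\]
Averaging over $u$ yields $H(W|\bs Z,U)\le nC_d+H(W|\bs Y_3)$. Thus
\begin{equation}\label{eq:conv}
H(W|\bs Z)=H(W|\bs Z,U)+I(W;U|\bs Z)\le nC_d+H(W|\bs Y_3)+I(W,\bs Z;U).
\end{equation}
By data processing and Lemma~\ref{lem:acc}, the last term is at most $I(\bs X_1,D_n;U)\le nK(T)$. The left side is at least $nR-o(n)$ by secrecy, and $H(W|\bs Y_3)=o(n)$ by Fano's inequality. \qed

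\subsection{Proof of Theorem~\ref{thm:main}(b)}

We use the channel of Section~\ref{sec:constr}. The first lemma says that independent inputs can land in $\mathcal E$ only by keeping their entropy below about $k\Gamma$. It is related to the exponential strong converse for common information \cite{YT}. The second lemma says that Eve can then invert the hash.

\begin{lemma}\label{lem:rect}
There is $\theta\in(0,1)$, depending only on $\pi$ and $\gamma$, such that for all $k$ and all laws $p$ on $\mathcal F^k$ and $q$ on $\mathcal G^k$,
\[
\sum_{(\bs f,\bs g)\in\mathcal E}\big(p(\bs f)q(\bs g)\big)^{1-\theta}\le e^{k\theta(\Gamma+\gamma)} .
\]
\end{lemma}

\begin{proof}
Define
\[
\Gamma_\theta=\max\Big\{H(F',G'|U)-\tfrac{1-\theta}{\theta}I(F';G'|U)\ :\ \|P_{F'G'}-\pi\|_1\le\theta\Big\}.
\]
By the support lemma \cite{EK}, it suffices to consider $|\mathcal U|\le|\mathcal F||\mathcal G|$, so the maximum is over a compact set. The choice $U=(F',G')$ shows that $\Gamma_\theta\ge0$. Hence a maximizer has $I(F';G'|U)\le\frac{\theta}{1-\theta}\ln(|\mathcal F||\mathcal G|)$. As $\theta\to0$, every limit point of maximizers therefore has marginal $\pi$ and satisfies $F'-U-G'$. So $\limsup_{\theta\to0}\Gamma_\theta\le\Gamma$. Fix $\theta$ with $\Gamma_\theta\le\Gamma+\gamma$.

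Let $\Omega$ be the sum in the lemma, which we may assume is positive. Let $(\bs F',\bs G')$ have law $(pq)^{1-\theta}/\Omega$ on $\mathcal E$. By Gibbs' inequality,
\begin{align*}
\ln\Omega&=H(\bs F',\bs G')+(1-\theta)\,\E\ln\big(p(\bs F')q(\bs G')\big)\\
&\le H(\bs F',\bs G')-(1-\theta)\big[H(\bs F')+H(\bs G')\big].
\end{align*}
Let $t$ be an independent uniform index in $\{1,\dots,k\}$. Let $U$ consist of $t$ and the first $t-1$ letters of both sequences. Then
\[
H(\bs F',\bs G')=kH(F'_t,G'_t|U),\qquad H(\bs F')\ge kH(F'_t|U),\qquad H(\bs G')\ge kH(G'_t|U).
\]
It follows that $\ln\Omega\le k[\theta H(F'_t,G'_t|U)-(1-\theta)I(F'_t;G'_t|U)]$. The law of $(F'_t,G'_t)$ is the expected joint type, which is within $\theta$ of $\pi$. Hence $\ln\Omega\le k\theta\Gamma_\theta$.
\end{proof}

\begin{lemma}\label{lem:hash}
If $Y$ has law $\lambda$ on $\mathcal E\cup\{\bot\}$ and is independent of $\Phi$, then
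\[
H\big(Y|\Phi,\Phi(Y)\big)\le\sum_{s\in\mathcal E:\,\lambda(s)>0}\lambda(s)\ln\Big(1+\frac1{L\lambda(s)}\Big).
\]
\end{lemma}

\begin{proof}
The value $\bot$ is revealed. If $Y=s\in\mathcal E$, the posterior probability of $s$ is $\lambda(s)/(\lambda(s)+\zeta)$, where $\zeta$ is the total mass of the other points with the same hash. Since $\E\zeta\le1/L$, Jensen's inequality gives the claim.
\end{proof}

\noindent\fbox{Deaf relay} Let $\bs f$ and $\bs g$ be drawn independently from $p$ and $q$. Mass on the idle symbol only reduces the sum in Lemma~\ref{lem:rect}. Since $(1+x)^\theta\le1+x^\theta$, we have $\ln(1+x)\le x^\theta/\theta$ for $x\ge0$. The two lemmas give
\[
\Lambda\le H(Y_3|Z)\le\frac{L^{-\theta}}{\theta}\sum_{\mathcal E}(pq)^{1-\theta}\le\frac{e^{-k\theta\gamma}}{\theta}.
\]
By \eqref{eq:sato}, $C_d\le e^{-k\theta\gamma}/\theta$, which is at most $\eta$ for large $k$.

\smallskip
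\noindent\fbox{Listening relay} Under our scheme, $(\bs F,\bs G)\sim\pi^k$. Only the outputs $(Y_3,Z)$ of the last use in a frame depend on this pair. By degradedness,
\begin{equation}\label{eq:three}
I(\bs F;Y_3)-I(\bs F;Z)=I(\bs F;Y_3|Z)=H(Y_3)-I(Y_3;Z)-H(Y_3|\bs F,Z).
\end{equation}
We bound the three terms in turn. By the law of large numbers $\Pr[Y_3=\bot]\to0$, so
\[
H(Y_3)\ge kH(F,G)-\Pr[Y_3=\bot]\,k\ln(|\mathcal F||\mathcal G|)=kH(F,G)-o(k).
\]
Since $\Phi$ is independent of $Y_3$,
\[
I(Y_3;Z)\le\ln(L+1)=k(\Gamma+2\gamma)+O(1).
\]
For the last term, apply Lemma~\ref{lem:hash} for each value of $\bs F$, and use $\ln L\ge kH(G|F)$:
\[
H(Y_3|\bs F,Z)\le\E\ln\Big(1+\frac1{L\,\pi^k(\bs G|\bs F)}\Big)\le\ln2+\E\big|{-\ln\pi^k(\bs G|\bs F)}-kH(G|F)\big|=O(\sqrt k).
\]
So \eqref{eq:three} is at least $k(\CW(F;G)-2\gamma)-o(k)$. Dividing by the frame length $k+1$ gives $C_s\ge K(T)-3\gamma-o(1)$. This is at least $K(T)-\eta$ for large $k$. \qed

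\subsection{Proof of Corollary~\ref{cor:big}}

By Theorem~\ref{thm:main}(b), it suffices to find links with no relay input, capacity at most $\eta$, and unbounded $K(T)$. We use the inner product estimate of \cite{CG}. Fix $\epsilon\in(0,1)$ with $\epsilon^2\le\eta$. For $a\in\mathbb F_2^m\setminus\{0\}$ and $y\in\mathbb F_2^m$, let
\[
T(y|a)=2^{-m}\big(1+\epsilon(-1)^{a\cdot y}\big).
\]
Each row has $\chi^2$ divergence $\epsilon^2$ from the uniform law. Its relative entropy is at most that, so $C(T)\le\epsilon^2$. For uniform $A$ we have $\E(-1)^{A\cdot Y_2}=\epsilon$ and $H(A,Y_2)\ge2m\ln2-2$.

Let $p,q$ be laws on $\mathbb F_2^m$. Call a point \emph{heavy} for a law if its mass exceeds $2^{-3m/4}$. Since $x\ln(2^mx)\ge-2^{-m}$ for $x\ge0$,
\[
m\ln2-H(p)\ge p(\text{heavy})\,\tfrac m4\ln2-1,
\]
and likewise for $q$. The restrictions of $p$ and $q$ to their non-heavy points have Euclidean norm at most $2^{-3m/8}$. The matrix $((-1)^{a\cdot y})$ has operator norm $2^{m/2}$. Therefore
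\[
\sum_{a,y}p(a)q(y)(-1)^{a\cdot y}\le2^{-m/4}+\frac{4\,[2m\ln2-H(p)-H(q)+2]}{m\ln2}.
\]
Apply this to the conditional laws given a $U$ that attains $\CW(A;Y_2)$, and average. We obtain
\[
\epsilon\le2^{-m/4}+\frac{4\,[\CW(A;Y_2)+4]}{m\ln2}.
\]
Hence $K(T)\to\infty$ as $m\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:inner}}

We compare one block of the scheme in Section~\ref{sec:hybrid} with an ideal block. In the ideal block $J$ is uniform, and $(\bs A,\bs X_1,\bs Y_2,\bs Y_3,\bs Z)$ is generated from $\bs x_2(J)$ letter by letter, using the conditional law given $X_2$.

Because $(A,X_1)-Y_2-X_2$ is a Markov chain, the two blocks have the same conditional law given $\bs Y_2$. Their total variation distance thus equals that of their $\bs Y_2$ marginals. Since $R_2>I(X_2;Y_2)$, the soft covering lemma \cite{Wyner,Cuff} says that this distance vanishes on average over the codebook $\mathcal C$. By continuity of entropy, $I(\bs X_1;\bs O|\mathcal C)$ differs between the blocks by $o(n)$, for $O=Y_3$ and for $O=Z$. We may therefore compute in the ideal block.

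There, any tuple $O$ of the generated variables satisfies
\begin{equation}\label{eq:ell}
I(J;\bs O|\mathcal C)=n\ell(O)+o(n).
\end{equation}
The upper bound follows from $H(J)\le nR_2+1$ and $I(\bs X_2;\bs O)=nI(X_2;O)$. For the lower bound, take $0<r<\ell(O)$ and split the indices into groups of size $e^{nr+O(1)}$. Given its group, $J$ is decodable from $\bs O$ by the random coding theorem. The group is a function of $J$, so Fano's inequality gives $I(J;\bs O|\mathcal C)\ge nr-o(n)$.

By the chain rule and \eqref{eq:ell},
\begin{align*}
I(\bs X_1;\bs O|\mathcal C)&=I(\bs X_1;\bs O|J,\mathcal C)+I(J;\bs O|\mathcal C)-I(J;\bs X_1,\bs O|\mathcal C)+I(J;\bs X_1|\mathcal C)\\
&=n\Psi(O)+I(J;\bs X_1|\mathcal C)+o(n).
\end{align*}
Subtract the identity for $O=Z$ from the one for $O=Y_3$. Some codebook then has $I(\bs X_1;\bs Y_3)-I(\bs X_1;\bs Z)\ge n[\Psi(Y_3)-\Psi(Z)]-o(n)$ in the actual scheme, and \eqref{eq:ck} completes the proof. \qed

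\subsection{Proof of Theorem~\ref{thm:sqrt}}

Fix $R_2$ such that, under $P^*$,
\begin{equation}\label{eq:window}
I(X_2;Y_3)<R_2<I(X_2;X_1,Z).
\end{equation}
For any input law satisfying \eqref{eq:window}, degradedness gives $\Psi(O)=I(X_1,X_2;O)-R_2$ for both $O=Y_3$ and $O=Z$. The rate in Theorem~\ref{thm:inner} is then $\Lambda$. Independent inputs give $C_d\ge\Lambda(P^*)$, and \eqref{eq:sato} gives the reverse inequality.

\noindent\fbox{Case 1} Here \eqref{eq:sato} also gives $C_s\le\Lambda(P^*)$.

\noindent\fbox{Case 2} The function $\Lambda=H(Y_3|Z)-H(Y_3|X_1,X_2,Z)$ is concave in the input law. It is differentiable at $P^*$, which has full support. Since $P^*$ is not a global maximizer, the derivative $\Lambda'$ at $P^*$ is a nonzero linear form on arrays with sum zero.

These arrays are spanned by $u\otimes P_{X_2}$, $P_{X_1}\otimes v$ and $u\otimes v$, where $u$ and $v$ are vectors with sum zero. The form $\Lambda'$ vanishes on the first two kinds, since $P^*$ is optimal among product laws. Hence $\Lambda'(u\otimes v)>0$ for some $u,v$. Scale them down so that $P_{X_1}\pm u$ and $P_{X_2}\pm v$ are laws, and so that the channel with rows $P_{X_2}\pm v$ has capacity below $R_2$.

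Label the link's letters $\pm1$ and write its crossover probability as $(1-\rho)/2$, with $\rho>0$. Its capacity is $\delta=\varphi(\rho)$, where
\[
\varphi(\rho)=\ln2-h_2\big(\tfrac{1-\rho}2\big)=\tfrac12\rho^2+O(\rho^4)
\]
and $h_2$ is the binary entropy. Let $A$ be uniform. Draw $X_1$ from $P_{X_1}+Au$ and $X_2$ from $P_{X_2}+Y_2v$. Then $I(X_2;Y_2)<R_2$, and $(X_1,X_2)$ has law $P^*+\rho\,u\otimes v$. For small $\rho$, \eqref{eq:window} still holds, so
\[
C_s\ge\Lambda(P^*+\rho\,u\otimes v)=C_d+\rho\,\Lambda'(u\otimes v)+o(\rho).
\]
For the upper bound, write the link as a cascade $A\to U\to Y_2$ of two binary symmetric channels with crossover probability $(1-\sqrt\rho)/2$. For every $P_A$,
\[
I(A,Y_2;U)=I(A;U)+H(Y_2|A)-H(Y_2|U)\le2\varphi(\sqrt\rho)-\varphi(\rho)=\rho+O(\rho^2).
\]
Theorem~\ref{thm:main}(a) and $\rho=(1+o(1))\sqrt{2\delta}$ complete the proof. \qed

\subsection{Converse for Theorem~\ref{thm:gauss}}

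The next lemma uses Ozarow's auxiliary noise \cite{Oz}, in the way Kang and Liu \cite{KL} used it for the diamond channel.

\begin{lemma}\label{lem:oz}
Let $0<\rho<1$. Let $\bs F,\bs G$ be random vectors in $\mathbb R^n$ with $\E\|\bs F\|^2\le nQ_1$, $\E\|\bs G\|^2\le nQ_2$ and $I(\bs F;\bs G)\le-\frac n2\ln(1-\rho^2)$. Put $s=\sqrt{Q_1Q_2}$ and $\nu^*=s(1-\rho^2)/\rho$. If $\bs N\sim\mathcal N(0,\nu I)$ is independent of $(\bs F,\bs G)$ and $0<\nu\le\nu^*$, then
\[
h(\bs F+\bs G+\bs N)\le\tfrac n2\ln2\pi e\,(Q_1+Q_2+2\rho s+\nu).
\]
\end{lemma}

\begin{proof}
If $\E\langle\bs F,\bs G\rangle\le n\rho s$, this is the maximum entropy bound. Otherwise,
\[
\E\|\bs F-\rho\sqrt{Q_1/Q_2}\,\bs G\|^2\le nQ_1(1-\rho^2).
\]
Let $\bs O$ be $\bs F+\bs G+\bs N$ plus independent white Gaussian noise of variance $\nu^*-\nu$. Then $h(\bs O|\bs G)\le\frac n2\ln2\pi e(Q_1(1-\rho^2)+\nu^*)$, and symmetrically for $h(\bs O|\bs F)$. The inequality $I(\bs F;\bs O)\le I(\bs F;\bs G)+I(\bs F;\bs O|\bs G)$ reads
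\[
h(\bs O)\le I(\bs F;\bs G)+h(\bs O|\bs F)+h(\bs O|\bs G)-\tfrac n2\ln2\pi e\nu^*.
\]
Hence
\[
\frac{e^{2h(\bs O)/n}}{2\pi e}\le\frac{(Q_1(1-\rho^2)+\nu^*)(Q_2(1-\rho^2)+\nu^*)}{(1-\rho^2)\nu^*}=Q_1+Q_2+2\rho s+\nu^*.
\]
By the entropy power inequality, the entropy power of $\bs F+\bs G+\bs N$ is smaller by at least $\nu^*-\nu$.
\end{proof}

Let $S>0$ satisfy \eqref{eq:weak}, which forces $0<c<\alpha$. For any code, secrecy and Fano's inequality give
\[
nR-o(n)\le I(W;\bs Y'|\bs Z)\le h(\bs Y'-c\bs Z)-h(\bs N_3).
\]
Write
\[
\bs Y'-c\bs Z=(\alpha-c)\bs X_1-c\bs X_2+(\bs N_3-c\bs N_4).
\]
The Markov chain $\bs X_1-\bs A-\bs Y_2-\bs X_2$ gives $I(\bs X_1;\bs X_2)\le\frac n2\ln(1+S)=-\frac n2\ln(1-\rho^2)$.

Apply Lemma~\ref{lem:oz} with $Q_1=(\alpha-c)^2P_1$, $Q_2=c^2P_2$ and $\nu=1+c^2$. The hypothesis $\nu\le\nu^*$ is exactly \eqref{eq:weak}, and
\[
Q_1+Q_2+2\rho s+\nu=1+\alpha^2P_1-2\alpha c(P_1-\rho\sigma)+c^2(1+P_1+P_2-2\rho\sigma)=1+\alpha^2\xi(\rho).
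\]
Thus $R\le\frac12\ln(1+\alpha^2\xi(\rho))$.

At $\rho=0$ we have $0<c<\alpha$, so \eqref{eq:weak} holds for all small $S$. Since $C_d\le C_s$ for every $S$, letting $S\to0$ gives the converse for $C_d$. The expansion in the theorem follows from $\xi'(0)=2\sigma\xi(0)/(1+P_1+P_2)$. \qed

\section{Conclusion and Future Work}

For a finite link with independent noise, the most that a relay can gain in secrecy by listening is the link's Wyner common information. This can exceed the link's capacity by any amount. It supports the suggestion in \cite{Iyer} that Alice's influence over the jamming is valuable, although the rates stated there cannot gain more than the link's capacity.

Three problems remain. The constants in Case 2 of Theorem~\ref{thm:sqrt} need not match. Our Gaussian result uses a link with its own power budget, and we do not know whether a gain of order $\sqrt S$ can occur when the relay only overhears $X_1$. Finally, Theorem~\ref{thm:main}(a) needs the conditional independence in \eqref{eq:model}: a relay that observes only Bob's noise has $K(T)=0$ and can still help \cite{ARY}. The corresponding quantity for correlated noises is open.

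\end{document}
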